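# How rare must a formula be for the replica prediction to be exact?

Claude

*Autonomous unpublished manuscript*

## On the lower tail of random MAX-$K$-SAT at large clause-to-variable ratios

**Abstract.** At large $\alpha$, the best assignment of a random $K$-SAT formula with $N$ variables and $\alpha N$ clauses typically violates $(\alpha2^{-K}-\Theta(\sqrt\alpha))N$ clauses. Altarelli, Monasson and Zamponi used a replica symmetric ansatz with integer fields to predict the exponent of the probability that it violates at most $(\alpha2^{-K}-\Delta)N$. We ask how large $\Delta$ must be for their prediction to be exact. For fixed $K\ge2$ and $\varepsilon>0$, and for $\alpha$ large enough, we prove that it is exact when $\Delta^2\ge c_K\alpha[\log(c_K'\alpha)+\varepsilon]$. It is strictly too large at every energy below the typical one with $\Delta^2\le c_K\alpha[\log(c_K'\alpha)-\varepsilon]$. Both constants are explicit. Asymptotically in $\alpha$, the change occurs where the ansatz becomes unstable to half-integer fields.

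## I. Introduction

Much is now known about the ground state energy $E_0$ of a typical random $K$-SAT formula, that is, its least number of violated clauses. The ratio $E_0/N$ converges [1]. At large clause-to-variable ratio $\alpha$ its limit is $\alpha2^{-K}-\Theta(\sqrt\alpha)$ [2], and at every ratio it is given by the zero-temperature Mézard–Parisi variational formula [3].

Formulas with atypically low energy are less well understood, although they are the ones that a refutation algorithm must not misjudge [4]. Altarelli, Monasson and Zamponi [5] computed their probability with the replica method and obtained an explicit exponent in terms of Bessel functions. They checked its local stability at zero energy, and argued that their picture extends to small positive energies. The structure of satisfiable formulas at large $\alpha$ was later established in [6]. Large deviations of other diluted models have been studied heuristically [7, 8], and rigorous large deviation formulas exist for Gaussian spin glasses [9–11]. We know of no rigorous evaluation of the $K$-SAT exponent at any positive energy below the typical one.

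Here we ask how far toward the typical energy the prediction of [5] remains exact. One might expect it to hold whenever the deficit $\Delta=\alpha2^{-K}-E_0/N$ is much larger than $\sqrt\alpha$, since all optimal assignments then nearly coincide. This is false. For large $\alpha$ the prediction is exact on all but a vanishing fraction of the energy range, but it stops being exact at a deficit of order $\sqrt{\alpha\log\alpha}$. We locate this point with an error $o(\alpha)$ in $\Delta^2$. To that precision it is determined by a local instability, analogous to that of de Almeida and Thouless [12].

## II. Definitions

Fix $K\ge2$. A formula $F$ is a list of $M=\lfloor\alpha N\rfloor$ clauses, each with $K$ literals. Let $E[X]$ count the clauses violated by the assignment $X$, and let $E_0=\min_XE[X]$. For $\nu\ge0$ we write
$$b=e^{-\nu/2},\qquad\theta=1-e^{-\nu}.$$
We use three distributions:

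- the *uniform* distribution $\mathcal P$, in which the $KM$ literals are independent and uniform (requiring distinct variables in each clause gives the same exponents, see Section IV E);
- the *noisy planted* distribution $\mathcal P_X[F]=\mathcal P[F]\,e^{-\nu E[X]}(1-\theta2^{-K})^{-M}$;
- a distribution $\mathcal Q$, defined in Section IV A, that plants a fixed point of Warning Propagation.

Let $\omega^+(u)$ and $\omega^-(u)$ be the upper and lower limits of $N^{-1}\log\mathcal P(E_0\le uN)$, and let $u_{\rm typ}=\liminf\mathbb EE_0/N$. Bounded differences give $\omega^+(u)<0$ for $u<u_{\rm typ}$. A union bound gives $0\le\alpha2^{-K}-u_{\rm typ}\le\sqrt\alpha$.

To state the prediction, let $m_\pm$ be independent Poisson variables of mean $G$. With $I_n$ the modified Bessel function, put
$$g_n(G)=\mathbb E\big[e^{-\nu\min(m_+,m_-)};\,m_+-m_-=n\big]=e^{-2G}b^{-|n|}I_n(2Gb),$$
$$\psi(G)=\log\sum_ng_n(G),\qquad r_n=g_n(G)e^{-\psi(G)}.$$
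For $t>0$ and $w\in[0,\frac12]$, set $G=\frac12Ktw^{K-1}$ and
$$\Phi(\nu,t,w)=\psi(G)+\theta(K-1)tw^K+t-\alpha+\alpha\log\frac\alpha t,\qquad
\omega_{RS}(u)=\inf_{\nu,t,w}\,[\Phi+\nu u].\tag{1}$$
If $u>0$ and $\omega_{RS}(u)<0$, the infimum is attained. Every minimizer then has $\nu,w>0$ and satisfies (Appendix A)
$$w=\frac{1-r_0}2,\qquad t=\frac\alpha{1-\theta w^K},\qquad u=b^2(tw^K-Gr_1).\tag{2}$$
We call such a minimizer a *saddle point for $u$*. At a saddle point, $\Phi$ is the free energy $\mathcal F(\nu)$ of [5, Appendix D], whose $\alpha KB$ is our $2Gb$.

Finally, define $\Delta_\xi>0$ by
$$\Delta_\xi^2=\frac{(1-2^{-K})^2}{K2^{K-1}}\;\alpha\left[\log\frac{K(K-1)^2\alpha}{2^K\pi}+\xi\right].\tag{3}$$
For $K=3$ this gives $\Delta_0^2=\frac{49}{768}\,\alpha\log\frac{3\alpha}{2\pi}$.

**Theorem 1.** *Let $K\ge2$, $\varepsilon>0$ and $\alpha\ge\alpha_0(K,\varepsilon)$.*

*(i) If $0\le u\le\alpha2^{-K}-\Delta_\varepsilon$, then $\omega^-(u)=\omega^+(u)=\omega_{RS}(u)$.*

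*(ii) If $\alpha2^{-K}-\Delta_{-\varepsilon}\le u<u_{\rm typ}$, then $\omega^+(u)<\omega_{RS}(u)$.*

This follows from a criterion in terms of the stability parameter
$$\kappa=(K-1)\,\frac Gw\,(r_0+br_1).$$

**Theorem 2.** *Let $K\ge2$.*

*(a) For all $\alpha>0$ and $u\ge0$, $\omega^+(u)\le\omega_{RS}(u)$.*

*(b) For all $\alpha>0$, the inequality is strict if a saddle point for $u$ has $\kappa>1$.*

*(c) If $\varepsilon>0$, $\alpha\ge\alpha_0(K,\varepsilon)$ and a saddle point for $u$ has $\kappa\le1-\varepsilon$, then $\omega^-(u)=\omega_{RS}(u)$.*

The main work is in (c). Counting formulas together with a fixed point of Warning Propagation produces the exponent $\omega_{RS}$. To pass from these pairs to formulas, we prove three properties of a typical pair:

1. a nearby fixed point differs from the given one in only $o(N)$ messages;
2. the fixed point can be rounded to an assignment of energy $uN+o(N)$;
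3. every assignment of such low energy is close to this one.

Throughout, $c$ and $C$ denote positive constants depending only on $K$. The limit $N\to\infty$ is taken first, and "whp" refers to it. Estimates that do not involve $N$ refer to $\alpha\to\infty$ and are uniform over saddle points.

## III. Analysis of the replica symmetric bound

### A. From $\mathcal P$ to independent variables: the interpolation

We apply the interpolation of [13, 14] to an exponential moment, as in [9]. We allow fields in $\frac12\mathbb Z$, following the use of non-integer fields as a stability test in [5, Appendix F].

Fix $\nu$, $t$ and $w_1\ge w_2\ge0$. Put $G_j=\frac12Ktw_j^{K-1}$, $\theta_1=1-b$ and $\theta_2=b(1-b)$. At time $s\in[0,1]$, take a Poisson number of uniform $K$-clauses, with mean $stN$. For each of the $2N$ literals, add Poisson numbers of unit clauses of weights $1$ and $\frac12$, with means $(1-s)G_2$ and $(1-s)(G_1-G_2)$. Let $E_0$ now be the least violated weight, and let $\phi(s)=N^{-1}\log\mathbb Ee^{-\nu E_0}$.

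Let $\operatorname{cost}(y)\in\{0,\frac12,1,\dots\}$ be the increase of $E_0$ when the literal $y$ is forced to be true. Adding a clause $y_1\vee\dots\vee y_k$ of weight $g$ raises $E_0$ by exactly $\min(g,\operatorname{cost}(y_1),\dots,\operatorname{cost}(y_k))$; see also [3, Remark 2.3]. Let $v_j$ be the fraction of literals of cost at least $j/2$, and let $\langle\cdot\rangle$ be the expectation tilted by $e^{-\nu E_0}$. Differentiating the Poisson weights and using the convexity of $v^K$ on $[0,\infty)$, we get
$$\phi'(s)=-t\sum_{j=1,2}\theta_j\big\langle v_j^K-Kw_j^{K-1}v_j\big\rangle\le(K-1)t\sum_j\theta_jw_j^K.$$
At $s=0$ the variables decouple. Hence
$$\phi(1)\le\Psi(w_1,w_2):=\log\mathbb Ee^{-\nu\min(H_+,H_-)}+(K-1)t\sum_j\theta_jw_j^K,$$
where $H_\pm$ are independent copies of $\mathrm{Poi}(G_2)+\frac12\mathrm{Poi}(G_1-G_2)$. Restricting to the event that there are exactly $M$ clauses, and applying Markov's inequality, gives
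$$\omega^+(u)\le\Psi(w_1,w_2)+t-\alpha+\alpha\log\frac\alpha t+\nu u.\tag{4}$$
The choice $w_1=w_2=w$ proves Theorem 2(a).

### B. Instability to half-integer fields

Let $\hat w_j$ be the probability that $H_+-H_-\ge j/2$ under the tilt $e^{-\nu\min(H_+,H_-)}$. Differentiating the Poisson weights again,
$$\frac{\partial\Psi}{\partial w_j}=2\theta_j(K-1)\frac{G_j}{w_j}(w_j-\hat w_j).$$
Start from a saddle point, and set $w_1=w+b\eta$ and $w_2=w-\eta$ with $\eta\downarrow0$. By (2), $w_j-\hat w_j=O(\eta)$.

To first order, the field $H_+-H_-=\frac12$ arises in two ways. An integer field $0$ may receive a half-weight clause on the $+$ side, which leaves the minimum unchanged. An integer field $1$ may receive one on the $-$ side, which raises the minimum by $\frac12$. Thus
$$\hat w_1-\hat w_2=(G_1-G_2)(r_0+br_1)+O(\eta^2)=\kappa(1+b)\eta+O(\eta^2).$$
Since $b\theta_1=\theta_2$, it follows that
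$$\frac{d\Psi}{d\eta}=2b\theta(K-1)\frac Gw\,(1-\kappa)\,\eta+O(\eta^2).$$
If $\kappa>1$, a small $\eta>0$ strictly improves (4). This proves Theorem 2(b).

## IV. Planting a fixed point at large ratio $\alpha$

Put $\Gamma=G(1-b)^2$ and $\bar\nu=\frac12\min(\nu,1)$. The next two lemmas are proved in Appendix B.

**Lemma 3.** *Consider a saddle point with $\alpha$ large. If $G\le1$, then $\kappa>1$. If $G>1$, then $G\asymp\alpha$, $r_0=O(\alpha^{-1/2})$ and $\kappa\asymp\alpha r_0$. If $\kappa\le1$, then $r_0=O(1/\alpha)$ and $e^{-\Gamma}=O(\alpha^{-1/2})$.*

**Lemma 4.** *Suppose $\kappa\le1$ and $0\le G-G'=O(\alpha^{0.42})$. Then $g_n(G')e^{-\psi(G)}\le\bar r\,e^{\bar\nu|n|}$ for all $n$, where*
$$\bar r=\begin{cases}(1+o(1))\,r_0&\text{if }\nu\le\alpha^{-0.45},\\ \exp(-c\alpha\bar\nu^2)&\text{otherwise.}\end{cases}$$

For the rest of this section, $\alpha$ is large and we fix a saddle point with $\kappa\le1-\varepsilon$.

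### A. The distribution $\mathcal Q$

Each of the $KM$ literal occurrences is an *edge*, joining a clause to a variable and carrying a sign. A *fixed point* of Warning Propagation [15] gives each edge $f$ a type $(p_f,q_f)\in\{0,1\}^2$, subject to two rules.

- The warning $q_f$ is the product of the $p$'s on the other edges of its clause.
- We have $p_f=\mathbf 1\{\zeta_f\ge1\}$. Here $\zeta_f$ counts the warnings on the other edges of its variable, with weight $+1$ for the sign opposite to that of $f$ and $-1$ for the same sign.

A fixed point is determined by $\mathbf p=(p_f)$. Let $m_\pm(i)$ count the warnings of each sign at variable $i$. Put $z_i=m_+(i)-m_-(i)$ and $Z=\{i:z_i=0\}$. An assignment $X$ is *compatible* if $x_i=\operatorname{sign}z_i$ for all $i\notin Z$. For a compatible $X$, the second rule says
$$p_f=\mathbf 1\{f\text{ is false under }X\}\ \text{ outside }Z,\qquad p_f=q_f\ \text{ on }Z.\tag{5}$$
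A clause is *full* if all its edges have $p=1$. The Bethe energy is
$$E_B=\sum_i\min(m_+(i),m_-(i))-(K-1)\,\#\{\text{full clauses}\}.$$

Let $\pi$ and $\hat\pi$ be the Bernoulli laws of means $w$ and $w^{K-1}$. We draw the following objects independently.

- For each variable we draw a *star*. For each sign and each $q$, it has a Poisson number of half-edges with mean $\frac12Kt\hat\pi_q$. This product law is reweighted by $e^{-\nu\min(m_+,m_-)-\psi}$. The second rule then fixes the $p$'s.
- For each clause we draw $(p_1,\dots,p_K)$ from $\pi^{\otimes K}$, reweighted by $e^{-\nu p_1\cdots p_K}/(1-\theta w^K)$. The first rule then fixes the $q$'s.

By Poisson size-biasing and (2), a star has on average
$$\rho_{pq}=Kt\,\pi_p\hat\pi_qe^{-\nu pq}$$
half-edges of type $(p,q)$, and a clause has on average $\rho_{pq}/\alpha$. We condition on the two sides having equal totals $n_{pq}$ of each type, and match the half-edges uniformly within each type. The law of the resulting pair $(F,\mathbf p)$ is $\mathcal Q$.

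The conditioning has probability at least of order $N^{-2}$, by the local limit theorem in $\mathbb Z^4$. The theorem applies because the type vector of a star can equal $0$, $\mathbf e_{00}$, $\mathbf e_{01}$, $\mathbf e_{01}+\mathbf e_{10}$ or $2\mathbf e_{01}+\mathbf e_{11}$, and these vectors generate $\mathbb Z^4$. All moments are finite, so the laws of large numbers survive the conditioning. In particular $z_i$ has limiting empirical law $(r_n)$, the degrees have bounded empirical second moment, and $E_B/N\to u$ by (A3).

**Lemma 5.** $\mathcal Q[F,\mathbf p]\le N^{O(1)}\,\mathcal P[F]\,e^{-\nu E_B-N\Phi}$.

*Proof.* The factorials in the Poisson weights cancel against the number of matchings that produce $(F,\mathbf p)$. Also, $n_{11}$ is $K$ times the number of full clauses. Before conditioning, the probability of $(F,\mathbf p)$ is therefore
$$(2N)^{-KM}e^{-\nu E_B}\,e^{-N(Kt+\psi)}(1-\theta w^K)^{-M}\prod_{p,q}\frac{(N\rho_{pq})^{n_{pq}}}{n_{pq}!}.$$
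The last product is at most $e^{N\sum\rho_{pq}}=e^{K\alpha N}$. By (2), $\Phi=\psi+K(t-\alpha)+\alpha\log(1-\theta w^K)$. ∎

We also need the local structure of $\mathcal Q$. The *cavity tree* has a star at its root, and its output is $\mathbf 1\{m_->m_+\}$, which has law $\pi$. To each edge of the star, carrying a warning $q$, we attach a clause with $K-1$ independent cavity trees, conditioned on the product of their outputs being $q$. Signs in each subtree are measured relative to its parent edge.

The size-biasing above shows that, seen from an edge of type $(p,q)$, the rest of a star is a star conditioned on output $p$. Likewise, the rest of a clause has law $\pi^{\otimes(K-1)}$ conditioned on product $q$. Exploring the matching from one or two random edges gives the usual local convergence of a configuration model, which we use in the following form.

(L) Suppose a rule of bounded depth marks an edge by looking only at its variable side, and that it marks the root of the cavity tree with probability $\mu$. Then the fraction of marked edges converges in probability to a limit at most $2\mu$.

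The factor $2$ comes from $\sum_q\rho_{pq}/(K\alpha)\le2\pi_p$.

### B. Propagation of uncertain messages

Let $B$ be a set of edges, whose $p$'s we regard as uncertain. An edge is *exposed* by $B$ if, among the other edges of its clause, at least one lies in $B$ and all those outside $B$ have $p=1$.

For an edge $f$, let $U^s$ and $U^o$ count the other exposed edges of its variable with the same and with the opposite sign. Let $\zeta^\circ$ be $\zeta_f$ computed from the unexposed edges alone. For an integer $\ell\ge0$, define
$$\mathcal M_\ell(B)=\{f:\ \zeta^\circ-U^s-\ell\le0<\zeta^\circ+U^o+\ell\}.$$
The interval $[\zeta^\circ-U^s,\zeta^\circ+U^o]$ is the range of $\zeta_f$ when the exposed warnings vary freely. Exposing one more edge at the variable extends it by one unit at one end. Hence $\mathcal M_\ell$ is monotone in $B$.

Call $D$ *closed* if $D\subseteq\mathcal M_0(D)$. If $\mathbf p'$ is another fixed point of $F$, then $\{f:p_f\ne p'_f\}$ is closed, because this set exposes every edge whose warning changes.

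Put $L=\lceil\alpha^{2/5}\rceil$ and $\sigma_0=c_1\alpha^{-3/5}$, where $c_1=c_1(K)>0$ is small. The next lemma is proved in Appendix C.

**Lemma 6.** *Under $\mathcal Q$, whp, for every set $T$ of variables with $\sqrt N\le|T|\le\sigma_0N$, fewer than $L|T|$ clauses have two or more edges in $T$.*

The parameter $\kappa$ now reappears. Near the transition the law of the fields is almost flat around zero, so even many uncertain warnings act linearly.

**Lemma 7.** *In the cavity tree, mark each child subtree by a common rule that depends only on that subtree and has probability $\mu\le\alpha^{-0.58}$. For $\ell\le2KL$, the rule $\mathcal M_\ell$ then marks the root with probability*
$$\mu'\le(1-\varepsilon/2)\mu+C\ell/\alpha.$$

*Proof.* Before the root star is reweighted, its clauses of each sign form a Poisson family of mean $Kt/2$, each with $K-1$ independent cavity trees. The number $U$ of exposed edges is thus Poisson, with mean
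$$\eta\le Kt(K-1)\mu(w+\mu)^{K-2}=(2+o(1))(K-1)\frac Gw\mu=O(\alpha^{0.42}).$$
The numbers of unexposed warnings of the two signs are independent Poisson variables with a common mean $G'\in[G-\eta,G]$. They are independent of the exposed edges. Omitting the exposed warnings can only increase the weight $e^{-\nu\min(m_+,m_-)}$.

The root is marked when $\zeta^\circ$ takes one of $U+2\ell$ values, all in $[-U-\ell,U+\ell]$. Lemma 4 therefore gives
$$\mu'\le\bar r\,\mathbb E\big[(U+2\ell)e^{\bar\nu(U+\ell)}\big]\le\bar r\,(\eta+2\ell)\,e^{O(\bar\nu\alpha^{0.42})}.$$
If $\nu\le\alpha^{-0.45}$, the last factor is $1+o(1)$, and $br_1/r_0=I_1(2Gb)/I_0(2Gb)=1+o(1)$. Hence $\mu'\le(1+o(1))\kappa\mu+C\ell/\alpha$. Otherwise $\bar r\,e^{O(\bar\nu\alpha^{0.42})}\le\exp(-c\alpha^{0.1})$, which gives a stronger bound. ∎

**Proposition 8.** *For every $\delta>0$, whp under $\mathcal Q$, every closed set that touches at most $\sigma_0N$ variables has at most $\delta N$ edges.*

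*Proof.* We first confine all such sets, up to a small error, to one locally defined set. This step is a version, for messages, of the core argument of Alon and Kahale [16].

Take $\ell=2KL$, $B_0=\emptyset$ and $B_{k+1}=\mathcal M_\ell(B_k)$. These sets increase. By Lemma 7 and induction, their probabilities on the cavity tree stay below $2C\ell/(\varepsilon\alpha)\le\alpha^{-0.58}$, and so converge. By (L), for any $\delta'>0$ there is a $k$ such that $|B_{k+1}\setminus B_k|\le\delta'N$ whp.

Let $D$ be a closed set as in the statement, and let $T$ be the set of variables touched by $D\setminus B_k$. Suppose $i\in T$ is not touched by $B_{k+1}\setminus B_k$. Then some edge of $i$ lies in $\mathcal M_0(D\cup B_k)$ but not in $\mathcal M_\ell(B_k)$. So more than $\ell$ edges of $i$ are exposed by $D\cup B_k$ and not by $B_k$. Each of them shares its clause with another edge that lies in $D\setminus B_k$. Consequently at least $2L(|T|-\delta'N)$ clauses have two or more edges in $T$. Lemma 6 forces $|T|\le2\delta'N$.

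We now use $\ell=0$. By Lemma 7 and (L), there is an $R$, independent of $k$, such that $|\mathcal M_0^R(B_k)|\le\delta N/2$ whp. By monotonicity,
$$D\subseteq\mathcal M_0^R(D)\subseteq\mathcal M_0^R(B_k\cup\{\text{edges at }T\}).$$
The last set agrees with $\mathcal M_0^R(B_k)$ beyond distance $2R+2$ from $T$. The degrees have bounded empirical second moment. Repeated use of Cauchy–Schwarz then shows that, for $\delta'$ small enough, at most $\delta N/2$ edges lie within that distance of any $2\delta'N$ variables. Choosing $R$, then $\delta'$, then $k$ completes the proof. ∎

### C. From the fixed point to an assignment

**Lemma 9.** *For every $\delta>0$, whp under $\mathcal Q$, some compatible $X$ has $|E[X]-uN|\le\delta N$.*

*Proof.* For a compatible $X$, define the *share* of a clause as its number of false edges with $q=1$, minus $K-1$ if the clause is full. The shares sum to $E_B$. We choose $X$ on $Z$ so that almost every share equals the indicator that the clause is violated. By (5) there are three cases.

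- *Exactly one edge has $p=0$.* That edge has $q=1$, so it lies outside $Z$ and is true. The share is $0$, which is correct.
- *At least two edges have $p=0$.* The share is $0$. This is correct if one of these edges lies outside $Z$, since that edge is true. Otherwise we call the clause *open*. Its edges with $p=0$ are *active* and ask to be true. One true edge makes the share correct.
- *The clause is full.* Its edges outside $Z$ are false, and its share is correct if at most one edge is true. If it has at least two edges in $Z$, these are *active* and ask to be false.

Now apply the pure literal rule. While some unassigned variable of $Z$ has no conflict among its active edges, give it the requested value (any value, if there is no request) and deactivate its edges. After each step, deactivate all edges of an open clause that has gained a true edge. Also deactivate an edge that has become the only active one in a full clause. At the end, assign the remaining variables arbitrarily.

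Let $D$ be the final set of active edges. A clause with no edge in $D$ has the correct share, so $|E[X]-E_B|\le K|D|$.

We claim that $D$ is closed. Every edge of $D$ is exposed by $D$, by the deactivation rules. Take $f\in D$, of sign $+$ say, and an edge $f'\in D$ at the same variable with the opposite request.

- If $f$ is in an open clause, then $\zeta_f=0$, and $f'$ has (sign, warning) equal to $(-,0)$ or $(+,1)$. Changing the warning on $f'$ moves $\zeta_f$ to $1$.
- If $f$ is in a full clause, then $\zeta_f=1$, and $f'$ is $(+,0)$ or $(-,1)$. Changing the warning on $f'$ moves $\zeta_f$ to $0$.

In both cases $f\in\mathcal M_0(D)$. Whp $|Z|\le CN/\alpha\le\sigma_0N$, so Proposition 8 applies to $D$. Together with $E_B/N\to u$, this proves the lemma. ∎

### D. Comparison of $\mathcal Q$ and $\mathcal P_X$

It remains to exclude distant assignments of low energy. For this we use the closeness to the planted distribution emphasized in [5], and transfer exponentially unlikely events as in [6, 17].

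Let $X^S$ be $X$ with the variables of $S$ flipped. Let $q^X_f$ be the indicator that all other edges in the clause of $f$ are false under $X$. Let $h_i$ be the sum of $q^X_f$ over the true edges of $i$, minus the sum over its false edges. The next lemma is proved in Appendix D.

**Lemma 10.** *Let $0<\delta\le1/(\alpha(1+\nu))$. With $\mathcal P_X$-probability at least $1-\exp(-\alpha^{-0.41}N)$, the following hold.*

*(a) If $|S|\ge\alpha^{-2/5}N$, then $E[X^S]>E[X]+2\delta N$.*

*(b) If $\sigma_0N/2\le|S|\le\alpha^{-2/5}N$, then*
$$E[X^S]-E[X]\ge\sum_{i\in S}h_i-|S|\big(C\theta\alpha^{3/5}+\alpha^{1/3}\big).$$

*(c) If $|S|\le\alpha^{-2/5}N$ and $|S'|\le2r_0N$, then at most $\alpha^{-1/3}N$ clauses have an edge in $S$ and a different edge in $S'$.*

With $C$ as in (b), put $n_0=2C\theta\alpha^{3/5}+4\alpha^{1/3}$. Lemma 4 gives
$$\sum_{|n|\le n_0}r_n=O(\alpha^{-2/3})=o(\sigma_0).$$
Indeed, if $\nu\le\alpha^{-0.45}$, then $n_0=O(\alpha^{1/3})$ and $\bar\nu n_0=o(1)$. Otherwise $\bar\nu n_0=o(\alpha\bar\nu^2)$.

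Fix $\delta$ as in Lemma 10. Call $(F,\mathbf p)$ *regular* if it satisfies the conclusions of Lemma 6, Proposition 8 and Lemma 9, together with
$$|E_B-uN|\le\delta N,\qquad\sqrt N\le|Z|\le2r_0N,\qquad\#\{i:|z_i|\le n_0\}<\sigma_0N/4.$$
A pair drawn from $\mathcal Q$ is regular whp. For each regular pair we fix an assignment $X$ given by Lemma 9.

**Lemma 11.** *Whp under $\mathcal Q$, the pair is regular and every $Y$ with $E[Y]\le(u+\delta)N$ is within Hamming distance $\sigma_0N/2$ of $X$.*

*Proof.* By (5), a regular $\mathbf p$ is determined by $F$, $X$, the set $Z$, and the $p$'s in the clauses with two or more edges in $Z$. There are fewer than $L|Z|$ such clauses. So at most $\exp(C\alpha^{-3/5}N)$ regular fixed points correspond to a given $(F,X)$.

By Lemma 5, (A2) and Lemma 3, each of them satisfies
$$\mathcal Q[F,\mathbf p]\le N^{O(1)}2^{-N}\mathcal P_X[F]\,e^{N(e^{-\Gamma}+2\nu\delta)}\le2^{-N}\mathcal P_X[F]\,e^{C\alpha^{-1/2}N}.$$
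Summing over $\mathbf p$, $F$ and $X$ shows that the conclusions of Lemma 10 hold whp under $\mathcal Q$.

Suppose they hold, and that $Y=X^S$ is a counterexample. By (a), $|S|\le\alpha^{-2/5}N$. The number $|z_i|$ is given by the same signed sum as $h_i$, with $q_f$ in place of $q^X_f$. By (5), $q_f=q^X_f$ unless another edge of the clause lies in $Z$. Thus (b) and (c) give
$$\sum_{i\in S}|z_i|\le|S|\big(C\theta\alpha^{3/5}+\alpha^{1/3}\big)+2\delta N+K\alpha^{-1/3}N\le\tfrac12n_0|S|,$$
where we used $|S|\alpha^{1/3}\ge c\alpha^{-4/15}N$. At least half of $S$ therefore has $|z_i|\le n_0$, which contradicts regularity. ∎

### E. Counting the formulas

Call a pair *good* if it satisfies the conclusion of Lemma 11. Let $(F,\mathbf p)$ and $(F,\mathbf p')$ be good. Their assignments $X$ and $X'$ differ on at most $\sigma_0N/2$ variables. By (5), the closed set $\{f:p_f\ne p'_f\}$ touches only these variables and $Z\cup Z'$, hence at most $\sigma_0N$ variables in all. By regularity it has at most $\delta N$ edges.

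Each formula thus lies in at most $\sum_{j\le\delta N}\binom{KM}j$ good pairs. Write $\iota(\delta)$ for quantities that tend to $0$ with $\delta$. Lemma 5 gives
$$\tfrac12\le\mathcal Q(\text{good})\le e^{\iota(\delta)N}\,e^{-N(\Phi+\nu u)}\;\mathcal P\big(E_0\le(u+\delta)N\big),$$
so $\omega^-(u+\delta)\ge\omega_{RS}(u)-\iota(\delta)$.

To remove the shift by $\delta$, negate the first literal in at most $\lceil\delta N\rceil$ clauses violated by an optimal assignment. This maps formulas with $E_0\le(u+\delta)N$ to formulas with $E_0\le uN$. Each image has at most $\sum_{j\le\lceil\delta N\rceil}\binom Mj$ preimages. Hence, for every $u\ge0$,
$$\omega^-(u)\ge\omega^-(u+\delta)-\iota(\delta).\tag{6}$$
Letting $\delta\to0$ proves Theorem 2(c).

The same bounds hold when each clause must have distinct variables, as in [5]. That event has probability bounded away from zero, so the upper bounds carry over. For the lower bound, resample the clauses with a repeated variable. Except with superexponentially small probability there are at most $\delta N$ of them, and (6) holds in that model too.

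## V. Location of the transition

Consider a saddle point with $G>1$. By (2), $\Delta=\alpha2^{-K}-u$ is positive, and we define $\xi$ by $\Delta=\Delta_\xi$. Since $br_1\le r_0$, (2) also gives
$$\Delta=\frac{\alpha2^{-K}(1-2^{-K})\,\theta}{1-\theta2^{-K}}+O(\alpha r_0).\tag{7}$$

If $\theta>\alpha^{-2/5}$, then $\Gamma\ge c\alpha^{1/5}$. By (A1), Lemma 3 and (7), $\kappa\to0$ and $\xi\to+\infty$.

If $\theta\le\alpha^{-2/5}$, then $G=K\alpha2^{-K}(1+O(\alpha^{-2/5}))$ and $\Gamma=\frac14K\alpha2^{-K}\theta^2+o(1)$. By (A1) and the Bessel asymptotics recalled in Appendix B,
$$-2\log\kappa=2\Gamma-\log\frac{K(K-1)^2\alpha}{2^K\pi}+O(e^{-\Gamma})+o(1).$$
Here $\alpha r_0=O(\sqrt\alpha\,e^{-\Gamma})$, so squaring (7) gives
$$\xi=2\Gamma-\log\frac{K(K-1)^2\alpha}{2^K\pi}+O(e^{-\Gamma/2})+o(1).$$
If $\Gamma$ stays bounded, then $\kappa\to\infty$ and $\xi\to-\infty$. If $\Gamma\to\infty$, then $\xi=-2\log\kappa+o(1)$.

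In all cases, for $\alpha$ large and $G>1$,
$$\xi\ge\varepsilon\ \Rightarrow\ \kappa\le e^{-\varepsilon/3},\qquad\qquad\xi\le-\varepsilon\ \Rightarrow\ \kappa>1.\tag{8}$$

*Proof of Theorem 1.* (i) First let $u>0$. Take $w=\frac12$ in (1), optimize over $t$, and use $\psi\le\log2-\theta G$ and Hoeffding's lemma. This gives
$$\omega_{RS}(u)\le\log2-2\Delta^2/\alpha<-1.$$
Since $\Phi\ge\psi\ge-G$, a saddle point has $G>1$. Then (8) and Theorem 2(a),(c) apply.

For $u=0$, (6) gives $\omega^-(0)\ge\omega_{RS}(\delta)-\iota(\delta)\ge\omega_{RS}(0)-\iota(\delta)$. We let $\delta\to0$ and use Theorem 2(a).

(ii) If $\omega_{RS}(u)=0$, the claim follows from $u<u_{\rm typ}$. Otherwise there is a saddle point. It has $\kappa>1$, by Lemma 3 if $G\le1$ and by (8) if $G>1$. Theorem 2(b) applies. ∎

The failure in (ii) begins while the optimal assignments are still very close to each other.

**Proposition 12.** *Let $0<u=\alpha2^{-K}-\Delta$ with $\Delta>0$. Conditionally on $E_0\le uN$, whp any two optimal assignments differ on at most $C\alpha N/\Delta^2$ variables.*

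*Proof.* Choose $\nu$ so that $\alpha b^22^{-K}/(1-\theta2^{-K})=u$. Then $\theta\ge\Delta/\alpha$. By Cramér's theorem, a single assignment has energy at most $uN$ with probability $e^{\nu uN+o(N)}(1-\theta2^{-K})^M$, and this is a lower bound on $\mathcal P(E_0\le uN)$. By (D1), two assignments at distance $\sigma N$ both have such energy with probability at most $e^{\nu uN}(1-\theta2^{-K})^Me^{-c\sigma\theta^2M}$. A union bound over the $4^N$ pairs finishes the proof. ∎

## VI. Conclusions

For fixed $K$ and large $\alpha$, the formula of [5] is the true lower-tail exponent of the ground state energy from zero up to approximately $\alpha2^{-K}-\Delta_0$. Between that energy and the typical one it is strictly too large. The failure region includes the deficits $\sqrt\alpha\ll\Delta\le\Delta_{-\varepsilon}$, where all optimal assignments nearly agree. Closeness of the optimal assignments is therefore not enough to justify the ansatz.

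Three questions remain open. We have not shown that the transition is exactly at $\kappa=1$ for a fixed $\alpha$, and our $\alpha_0$ is not explicit. We do not determine the exponent beyond the transition; in particular we exclude only the ansatz with integer fields, not every ansatz with real fields. Finally, it would be interesting to know whether $\Delta_0$ also marks a change in the complexity of finding an exactly optimal assignment.

## Appendix A: Saddle-point equations

Write $\min$ and $\max$ for the minimum and maximum of $m_+,m_-$. We have $e^{-\nu\min}=e^{-\nu m_+}+e^{-\nu m_-}-e^{-\nu\max}$ and $0\le e^{-\nu\max}\le b^{m_++m_-}$. Taking expectations gives
$$\chi:=e^{\psi+\theta G}\in[2-e^{-\Gamma},2],\qquad r_0=\chi^{-1}e^{-\Gamma}\,e^{-2Gb}I_0(2Gb).\tag{A1}$$
On $[0,\frac12]$ the function $\frac K2w^{K-1}-(K-1)w^K$ increases to $2^{-K}$. Hence
$$\Phi\ge\log\chi+t(1-\theta2^{-K})-\alpha+\alpha\log\frac\alpha t\ \ge\ \log2+\alpha\log(1-\theta2^{-K})-e^{-\Gamma}.\tag{A2}$$
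For $u>0$, the first inequality shows that $\Phi+\nu u$ is coercive in $\nu$ and $t$, so the infimum is attained. Since $\Phi\ge0$ when $\nu=0$ or $w=0$, a negative minimum has $\nu,w>0$.

Adding one to $m_+$ raises the minimum exactly when $m_+<m_-$. So $\psi'(G)=-\theta(1-r_0)$, and
$$\partial_w\Phi=\theta K(K-1)tw^{K-2}\Big(w-\frac{1-r_0}2\Big).$$
This is positive at $w=\frac12$, which gives the first equation in (2). The second equation is $\partial_t\Phi=0$.

Let $\langle\cdot\rangle$ denote the law tilted by $e^{-\nu\min}$. Stationarity in $\nu$ reads
$$u=\langle\min\rangle-(K-1)b^2tw^K.\tag{A3}$$
Size-biasing gives $\langle m_+;\,m_+<m_-\rangle=Gb^2(w-r_1)$ and $\langle m_+;\,m_+=m_-\rangle=Gb^2r_1$. Thus $\langle\min\rangle=Gb^2(2w-r_1)$, and the third equation follows.

## Appendix B: Distribution of the fields

We use $I_n\le I_0$ and $e^{-y}I_0(y)\asymp(1+y)^{-1/2}$, as well as $e^{-y}I_j(y)\sim(2\pi y)^{-1/2}$ as $y\to\infty$ for $j=0,1$.

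*Proof of Lemma 3.* By (2), $\alpha\le t\le\frac43\alpha$. Since $w$ is the tilted probability that $m_+>m_-$,
$$e^{-G}(1-e^{-G})\le w\le Ge^G.$$
Moreover $r_0\le C/\sqrt G$ by (A1), because either $b\ge\frac12$ or $\Gamma\ge G/4$.

Suppose $G\le1$ along a sequence with $\alpha\to\infty$. Then $w^{K-1}=2G/(Kt)\to0$. Hence $G\to0$, $G/w\to1$ and $r_0\to1$. For $K=2$ this contradicts $G/w=t$. For $K\ge3$ it gives $\liminf\kappa\ge2$.

If $G>1$, the bounds above keep $w=(1-r_0)/2$ away from zero. So $G\asymp\alpha$ and $r_0=O(\alpha^{-1/2})$. Since $br_1\le r_0$, we get $\kappa\asymp\alpha r_0$. Finally, (A1) gives $e^{-\Gamma}\le C\sqrt\alpha\,r_0$. ∎

*Proof of Lemma 4.* If $\nu\le\alpha^{-0.45}$, write
$$g_n(G')\le b^{-|n|}\,e^{-2G'(1-b)}\cdot e^{-2G'b}I_0(2G'b).$$
Replacing $G'$ by $G$ changes the right side by a factor $1+o(1)$ and turns it into $e^{\bar\nu|n|}g_0(G)$.

Otherwise, for $n\ge0$,
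$$g_n(G')\le e^{\bar\nu n}\,\mathbb Ee^{-\nu m_--\bar\nu(m_+-m_-)}\le\exp\big(\bar\nu n-\theta G'-G'(1-e^{-\bar\nu})^2\big),$$
where we used $e^{-\nu}\le e^{-2\bar\nu}$. We conclude with $g_{-n}=g_n$, $e^{-\psi(G)}\le e^{\theta G}$ and $\theta(G-G')=O(\bar\nu\alpha^{0.42})=o(\alpha\bar\nu^2)$. ∎

## Appendix C: Small sets of variables

We prove Lemma 6. We bound, before conditioning, the probability that the totals agree and the lemma fails. Outside an event of exponentially small probability, the clause side has $n_\tau\ge c\alpha N$ for $\tau\ne(1,1)$ and $n_{11}\ge c\alpha b^2N$. Fix such a clause side. Put $y=L/\alpha$, $y_{11}=y/b$, and $y_\tau=y$ for the other types.

Fix $T$ with $|T|=s=\sigma N$. Choose $j=Ls$ clauses and two half-edges in each, and let $k_\tau$ of these half-edges have type $\tau$. Let $d_\tau$ count the half-edges of type $\tau$ at $T$. Given the stars, all the chosen half-edges are matched into $T$ with probability
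$$\prod_\tau\frac{(d_\tau)_{k_\tau}}{(n_\tau)_{k_\tau}}\le(2j)!\prod_\tau\Big(\frac e{y_\tau n_\tau}\Big)^{k_\tau}(1+y_\tau)^{d_\tau}.$$
Here we used the bounds $(d)_k\le k!\,y^{-k}(1+y)^d$ and $(n)_k\ge(n/e)^k$ on falling factorials.

A star has at most $2\min(m_+,m_-)$ half-edges of type $(1,1)$. Its contribution to $\prod_\tau(1+y_\tau)^{d_\tau}$ therefore has expectation at most
$$e^{-\psi}\,\mathbb E\big[(1+y)^{\deg}(b+y)^{2\min(m_+,m_-)}\big]\le2e^{\theta G}\,\mathbb E\big[(1+y)^{\deg}(b+y)^{2m_+}\big]\le e^{CL},$$
where $\mathbb E$ refers to the unweighted Poisson law.

Type $(1,1)$ occurs only in the $n_{11}/K$ full clauses, and these have no other type. So the sum of $e^2/(y_\tau n_\tau y_{\tau'}n_{\tau'})$, over all clauses and all pairs of their half-edges, is at most $C\alpha/(L^2N)$. Summing over all choices, the probability of a violating set of size $s$ is at most
$$\binom Ns\frac{(2j)!}{j!}\Big(\frac{C\alpha}{L^2N}\Big)^je^{CLs}\le\Big[\frac e\sigma\Big(\frac{C'\alpha\sigma}L\Big)^L\Big]^s.$$
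Choose $c_1$ so that $C'\alpha\sigma_0/L\le\frac12$. The bracket is then at most $C\alpha2^{-L}\le\frac12$. The sum over $s\ge\sqrt N$ is $o(N^{-2})$, so the bound survives the conditioning. ∎

## Appendix D: Estimates for the planted distribution

We prove Lemma 10. Throughout, $|S|=\sigma N$.

(a) A uniform clause is violated by both $X$ and $X^S$ with probability $2^{-K}(1-\sigma)^K$. Hence, under $\mathcal P$,
$$\mathbb E\,b^{E[X]+E[X^S]}=\Big[1-\theta2^{-K}-2^{-K}\big(1-(1-\sigma)^K\big)(1-b)^2\Big]^M.\tag{D1}$$
By (2), $G\le K\alpha2^{-K}/(1-\theta2^{-K})$. Markov's inequality therefore gives
$$\mathcal P_X\big(E[X^S]\le E[X]+2\delta N\big)\le C\exp\Big(\nu\delta N-N\Gamma\,\frac{1-(1-\sigma)^K}K\Big).$$
The last fraction is at least $0.9\sigma$ when $\sigma$ is below a constant, and it is always at least $\sigma/K$. Since $\Gamma\ge\frac12\log\alpha-C$, we have
$$\Gamma\,\frac{1-(1-\sigma)^K}K-\sigma\log\frac e\sigma\ge\sigma\qquad\text{for all }\sigma\in[\alpha^{-2/5},1].$$
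A union bound over $S$ gives failure probability at most $CN\exp(N/\alpha-\alpha^{-2/5}N)$.

(b) Write $E[X^S]-E[X]-\sum_{i\in S}h_i=\sum_aY_a$. Here $Y_a$ is the change in the violation indicator of clause $a$ when its edges in $S$ are flipped together, minus the sum of the changes when each is flipped alone. The $Y_a$ are independent and bounded by $K+1$, and $Y_a=0$ unless $a$ has two or more edges in $S$.

Under $\mathcal P$ they have mean zero, because the signs are uniform. The law of a clause under $\mathcal P_X$ has density $1+O(\theta)$ with respect to its law under $\mathcal P$. So under $\mathcal P_X$ the mean of $Y_a$ is $O(\theta\sigma^2)$ and its variance is $O(\sigma^2)$. By Bernstein's inequality, $\sum_aY_a$ falls more than $\sigma\alpha^{1/3}N$ below its mean with probability at most
$$\exp\big(-cN\min(\alpha^{-1/3},\sigma\alpha^{1/3})\big)=\exp(-c\alpha^{-1/3}N).$$
There are at most $\exp(C\alpha^{-2/5}N\log\alpha)$ sets $S$ to consider.

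(c) For fixed $S$ and $S'$, the count is binomial with mean $O(\alpha^{-2/5}N)$. It exceeds $\alpha^{-1/3}N$ with probability at most $\exp(-\alpha^{-1/3}N)$. The number of pairs $(S,S')$ is again at most $\exp(C\alpha^{-2/5}N\log\alpha)$. ∎
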